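\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Alg}{\mathsf{Alg}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\title{\textbf{Oracle Lower Bounds for Stochastic Gradient Sampling\\ with a Prescribed Noise Covariance}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the number of noisy gradient queries needed to sample, within $\eps$ in total variation, from a density on $\R^d$ whose potential is $\alpha$-smooth and $\alpha/2$-strongly convex. Earlier lower bounds on the cost of noise hide information in one direction, and so detect only the top eigenvalue of the noise covariance $\Sigma$. Ours use all of its eigenvalues $\lambda_1\ge\dots\ge\lambda_d$.

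For every $\Sigma$ we prove that $\Omega(\|\Sigma\|_F/(\alpha\eps))$ queries are necessary. For isotropic noise this improves the best known bound by a factor $\sqrt d$. If the noise is known to be Gaussian, we prove that $\Omega(\max_k\lambda_k\log(k/\eps)/\alpha)$ queries are still necessary, which is new even for $d=1$. When the noise is large enough, a kinetic Langevin sampler attains the first bound up to logarithms for every $\Sigma$, and the second up to constants for rank-one and isotropic $\Sigma$. This answers a question of Chatterji, Bartlett and Long about isotropic noise. The proofs combine a product form of Le Cam's randomization criterion with moment matching and a complex zero of a partition function.
\end{abstract}

\section{Introduction}
Many samplers used in large-scale Bayesian inference see their target $p\propto e^{-f}$ only through noisy evaluations of $\nabla f$ \cite{WT11}. Their guarantees are usually stated in terms of the total variance of the noise (see, e.g., \cite{DMM19}). The oracle model of stochastic optimization \cite{NY83} lets us ask which features of the noise any sampler must pay for.

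Chatterji, Bartlett and Long \cite{CBL22} gave the first lower bound of this kind. They consider $\alpha$-smooth, $\alpha/2$-strongly convex potentials and noise of total variance $\sigma^2d$. Their main theorem says that the worst-case total variation error after $n$ queries is at least
\begin{equation}\label{eq:cbl}
\frac{\sigma}{16}\sqrt{\frac dn},\qquad\text{provided that}\quad n\ge\frac{\sigma^2d}{4}\quad\text{and}\quad\alpha\le\frac{\sigma^2d}{256n}.
\end{equation}
Their oracle adds Gaussian noise to a single coordinate. To obtain error $\eps$ from \eqref{eq:cbl} one needs $\alpha\le\eps^2$, so the resulting query bound is at most of order $\sigma^2d/\alpha$. They ask whether sampling becomes easier when the noise is isotropic or close to isotropic.

Chen, Chewi, Daskalakis and Rakhlin \cite{CCDR26} pointed out this link between $\alpha$ and $\eps$. Using a one-dimensional oracle whose replies are rarely informative, they proved that noise of variance $V$ can force $\Omega(V/(\alpha\eps))$ queries. They also gave an algorithm that uses $\widetilde O(\sqrt d\,(1+V/(\alpha\eps)))$ queries when the total variance is $V$. Ou and Wang \cite{OW26} determined the optimal expected number of queries in fixed dimension, with constants that depend on $d$; their lower bound is also one-dimensional. For light-tailed noise of scale $\sqrt V$, the upper bound in \cite{CCDR26} is $\widetilde O(\sqrt d+V/\alpha)$. The lower bounds recorded there are $V/\alpha$, with no dependence on accuracy, and $\sqrt{V/\alpha}$ times a power of a logarithm.

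Two gaps remain. First, for a given covariance, these lower bounds see only its largest eigenvalue. For covariance $\sigma^2I$ they do not grow with $d$ at all. Second, for the Gaussian oracle of \cite{CBL22}, they do not say whether the multiplier of $V/\alpha$ must grow as $\eps\to0$. We address both.

\subsection{Our Contributions}
Let $n_\eps(\Sigma)$ be the number of queries needed for accuracy $\eps$ when the noise is centered with covariance $\Sigma$ and is otherwise arbitrary. Let $n^\G_\eps(\Sigma)$ be the number needed when its law is $\cN(0,\Sigma)$. Theorems~\ref{thm:frob} and~\ref{thm:gauss} show that, for every $\Sigma$ and every $\eps$ below a universal constant,
\begin{equation}\label{eq:summary}
n_\eps(\Sigma)\ge\frac{\|\Sigma\|_F}{160\,\alpha\eps},
\qquad
n^\G_\eps(\Sigma)\ge c\max_{k\le d}\frac{\lambda_k}{\alpha}\log\frac k\eps .
\end{equation}
Neither bound requires a relation between the smoothness and the other parameters. Theorem~\ref{thm:frob} implies \eqref{eq:cbl}, including its constant. It agrees with \cite{CCDR26,OW26} when $\Sigma$ has rank one, and in general exceeds what their constructions give by the factor $\|\Sigma\|_F/\lambda_1$. Theorem~\ref{thm:upper} supplies upper bounds. The following special cases summarize the outcome.

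\begin{corollary}\label{cor:main}
There is a universal $\eps_0>0$ such that the following hold for all $d$, all $\sigma,\alpha>0$ and all $\eps\le\eps_0$.
\begin{enumerate}
\item \emph{Isotropic noise:} $n_\eps(\sigma^2I)=\Omega\big(\sigma^2\sqrt d/(\alpha\eps)\big)$. This is tight up to logarithmic factors if $\sigma^2\ge\alpha$.
\item \emph{The Gaussian oracle of \cite{CBL22}:} $n^\G_\eps(\sigma^2d\,e_1e_1^\top)=\Omega\big((\sigma^2d/\alpha)\log(1/\eps)\big)$. This is tight up to a constant if $\sigma^2\sqrt d/\alpha\ge\log^2(2d/\eps)/\eps$, and in particular for all large $d$.
\item \emph{Isotropic Gaussian noise:} $n^\G_\eps(\sigma^2I)=\Omega\big((\sigma^2/\alpha)\log(d/\eps)\big)$. This is tight up to a constant if $\sigma^2/\alpha\ge\sqrt d\log(2d/\eps)/\eps$.
\end{enumerate}
\end{corollary}

All three oracles have total variance $\sigma^2d$. In these regimes, spreading the noise evenly over the coordinates therefore does help the sampler. Up to logarithms, the saving is a factor $\sqrt d$ in general and a factor $d$ for Gaussian noise.

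Section~\ref{sec:def} describes the model. Section~\ref{sec:crit} reduces lower bounds in $\R^d$ to one-dimensional testing problems. Section~\ref{sec:main} states the main results and derives the lower bounds, and Section~\ref{sec:disc} lists open problems. The appendices contain the remaining proofs.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The matrix $\Sigma\neq0$ is positive semidefinite with eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$. We set $\TV(P,P')=\sup_A|P(A)-P'(A)|$; for random variables, $\TV$ refers to their laws. The letters $c,C$ denote positive universal constants that may change from line to line, while $C_1,C_2$ are fixed. The notation $\widetilde O$ hides logarithmic factors.

\section{Definitions and Problem Set-up}\label{sec:def}
\begin{definition}
The class $\cP_\alpha$ consists of the densities $p\propto e^{-f}$ on $\R^d$ with $\|\E_{x\sim p}[x]\|\le\alpha^{-1/2}$ and
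\[
\frac\alpha4\|x-y\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac\alpha2\|x-y\|^2\qquad\text{for all }x,y.
\]
\end{definition}

\begin{definition}
An $n$-query algorithm chooses points $y_1,\dots,y_n$ and receives $z_j=\nabla f(y_j)+\xi_j$. Each $\xi_j$ has law $Q$ and is independent of $y_j$ and of the past. Each query, and the final output, is drawn from a probability kernel applied to the history. The law of the output is denoted by $\Alg[n;p,Q]$.
\end{definition}

As in the description of the oracle in \cite{CBL22}, the noise is independent of the query point. Let $\mathcal Q(\Sigma)$ be the set of laws with mean zero and covariance exactly $\Sigma$. We study the minimax errors
\begin{align*}
\cM_n(\Sigma)&=\inf_{\Alg}\sup_{Q\in\mathcal Q(\Sigma)}\sup_{p\in\cP_\alpha}\TV(\Alg[n;p,Q],p),\\
\cM^\G_n(\Sigma)&=\inf_{\Alg}\sup_{p\in\cP_\alpha}\TV(\Alg[n;p,\cN(0,\Sigma)],p).
\end{align*}
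The algorithm may depend on $n$, $\alpha$ and $\Sigma$. We define $n_\eps(\Sigma)$ and $n_\eps^\G(\Sigma)$ as the least $n\ge1$ for which the corresponding error is at most $\eps$.

\paragraph{Normalization.} Rotating the space conjugates $\Sigma$. The substitution $x\mapsto tx$ divides both $\alpha$ and $\Sigma$ by $t^2$. Both errors thus depend on $(\alpha,\Sigma)$ only through the ratios $\lambda_i/\alpha$. In the proofs we take $\Sigma$ diagonal and fix a convenient value of $\alpha$.

\section{A Criterion in Terms of One-Dimensional Tests}\label{sec:crit}
Le Cam's randomization criterion \cite{LeC64}, as used in \cite{CBL22}, bounds the error of a sampler by finding a decision problem in which one true sample is more useful than all the oracle's replies. We need a version that adds up small advantages from many coordinates.

For each $i\le d$, let a parameter $\theta_i$ index a law $D_{i,\theta_i}$ for data and a target law $P_{i,\theta_i}$ on $\R$. Given two priors $\Pi_i^+,\Pi_i^-$ for $\theta_i$, write $D_i^\pm$ and $P_i^\pm$ for the corresponding mixtures.

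\begin{proposition}[Product randomization criterion]\label{prop:crit}
Let $\delta\in[0,1]^d$ satisfy $\|\delta\|\le1$. Suppose that for every $i$,
\[
\TV(P_i^+,P_i^-)\ge\delta_i\qquad\text{and}\qquad\TV(D_i^+,D_i^-)\le\tfrac3{40}\delta_i .
\]
Then every probability kernel $K$ from the data to $\R^d$ satisfies
\[
\sup_\theta\TV\Big(K\bigotimes_iD_{i,\theta_i},\ \bigotimes_iP_{i,\theta_i}\Big)\ge\frac3{16}\|\delta\| .
\]
\end{proposition}

The proof is in Appendix~\ref{app:crit}. The kernel may couple the coordinates arbitrarily. When all coordinates are alike, the proposition turns a one-dimensional obstruction at accuracy $\eps/\sqrt d$ into a $d$-dimensional obstruction at accuracy of order $\eps$.

Coordinatewise tests have been combined before to bound Le Cam deficiencies, by Ray and Schmidt-Hieber \cite{RS16} and by Axelrod et al.\ \cite{AGHSV22}. Kontorovich \cite{Kon24} proved a Euclidean-norm lower bound for the distance between two product measures. Here the simulated law need not be a product, and we need the bound to remain linear as $\|\delta\|\to0$.

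\section{Lower Bounds for a Prescribed Noise Covariance}\label{sec:main}
Our first theorem concerns noise that is specified only through its first two moments.

\begin{theorem}\label{thm:frob}
For all $d,n\ge1$, $\alpha>0$ and $\Sigma$,
\[
\cM_n(\Sigma)\ge\frac18\min\Big\{1,\frac{\|\Sigma\|_F}{20\,\alpha n}\Big\}.
\]
\end{theorem}

The second concerns noise whose law is Gaussian and fully known to the sampler.

\begin{theorem}\label{thm:gauss}
There are universal constants $c\in(0,1)$ and $C$ such that for all $d,n\ge1$, $\alpha>0$ and $\Sigma$,
\[
\cM^\G_n(\Sigma)\ge c\min\Big\{1,\Big(\sum_{i:\lambda_i>0}e^{-C\alpha n/\lambda_i}\Big)^{1/2}\Big\}.
\]
This holds even if the target is a product measure whose mean and mode are both zero.
\end{theorem}

\paragraph{Recovering the earlier bound.} Take $\Sigma=\sigma^2d\,e_1e_1^\top$ and assume the conditions in \eqref{eq:cbl}. Then $\|\Sigma\|_F/(\alpha n)\ge256$, so Theorem~\ref{thm:frob} gives an error of at least $1/8\ge(\sigma/16)\sqrt{d/n}$. Also $\alpha\le1/64$, so our targets meet the requirement $\|\E[x]\|\le1/\alpha$ of \cite{CBL22}.

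\paragraph{When are the bounds attained?} The next result is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let $0<\eps\le1/2$, $S=\sqrt d+\|\Sigma\|_F/\alpha$ and $r=\Tr(\Sigma)/\lambda_1$. Then
\begin{align}
n_\eps(\Sigma)&\le C\,\frac S\eps\log^{9/2}\frac{2S}\eps,\label{eq:upA}\\
n^\G_\eps(\Sigma)&\le C\,\frac{\lambda_1}\alpha\log\frac{2r}\eps+C\,\frac{\sqrt d}\eps\log^2\frac{2d}\eps.\label{eq:upB}
\end{align}
The algorithm for \eqref{eq:upA} works for every centered noise law with covariance $\preceq\Sigma$.
\end{theorem}

Hence $n_\eps(\Sigma)$ equals $\|\Sigma\|_F/(\alpha\eps)$ up to logarithmic factors whenever $\|\Sigma\|_F\ge\alpha\sqrt d$ and $\eps<1/8$.

\paragraph{Proof of \eqref{eq:summary} and Corollary~\ref{cor:main}.} For $\eps<1/8$, the first bound in \eqref{eq:summary} is a rearrangement of Theorem~\ref{thm:frob}. Next let $\eps\le c^2$, with $c$ from Theorem~\ref{thm:gauss}. If $\cM_n^\G(\Sigma)\le\eps$, then $ke^{-C\alpha n/\lambda_k}\le\eps^2/c^2\le\eps$ for each $k$ with $\lambda_k>0$, which gives the second bound. The three parts of the corollary follow from \eqref{eq:summary} and Theorem~\ref{thm:upper}, using $\|\sigma^2I\|_F=\sigma^2\sqrt d$, then $k=r=1$, and then $k=r=d$.

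\subsection*{Proof Details for Theorem~\ref{thm:frob}}
We run an independent copy of the rarely informative oracle of \cite{CCDR26,OW26} along each eigenvector of $\Sigma$. The shift hidden along an eigenvector is proportional to its eigenvalue.

\begin{proof}
Take $\alpha=1$ and set
\[
t=\min\Big\{1,\frac{\|\Sigma\|_F}{20n}\Big\},\qquad t_i=\frac{t\lambda_i}{\|\Sigma\|_F}.
\]
For $\theta\in\prod_i\{-t_i,t_i\}$ let the target be $\cN(\theta,I)$. It lies in $\cP_1$ because $\|\theta\|=t\le1$. Coordinates with $\lambda_i=0$ have no shift, no noise and trivial data. In the other coordinates, let the noise be
\[
\theta_i\Big(1-\frac{B_i}{q_i}\Big),\qquad B_i\sim\mathrm{Bernoulli}(q_i)\text{ independent},\qquad q_i=\frac{t_i^2}{\lambda_i+t_i^2}.
\]
This has mean zero and variance $t_i^2(1-q_i)/q_i=\lambda_i$, so the noise law belongs to $\mathcal Q(\Sigma)$.

The $i$th coordinate of the reply at $y$ is $y_i-\theta_iB_i/q_i$. Let $D_{i,\theta_i}$ be the law of $n$ independent copies of $\theta_iB_i/q_i$. From these data one can answer any $n$ adaptive queries without knowing $\theta$. The output of any algorithm is therefore a kernel applied to $\bigotimes_iD_{i,\theta_i}$.

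Let $\Pi_i^\pm$ be the point mass at $\pm t_i$. The two data laws can be coupled to agree unless one of the $n$ Bernoulli variables equals one. Thus
\[
\TV(D_i^+,D_i^-)\le nq_i\le\frac{nt_i^2}{\lambda_i}=\frac{nt}{\|\Sigma\|_F}\,t_i\le\frac{t_i}{20}.
\]
The normal distribution function $\Phi$ is concave on $[0,1]$, so
\[
\TV(P_i^+,P_i^-)=2\Phi(t_i)-1\ge(2\Phi(1)-1)\,t_i\ge\tfrac23t_i .
\]
Proposition~\ref{prop:crit} with $\delta_i=2t_i/3$ gives $\cM_n(\Sigma)\ge t/8$.
\end{proof}

\subsection*{Proof Details for Theorem~\ref{thm:gauss}}
Gaussian targets with an unknown shift cannot prove this theorem. If the target is $\cN(\theta,I/\alpha)$, then $n$ queries at the origin yield a draw from $\cN(\theta,\Sigma/(\alpha^2n))$. Once $n\ge\lambda_1/\alpha$, adding an independent Gaussian gives an exact sample. We use instead the family
\[
p_\theta(x)\propto\exp\big(-x^2/2-\theta\cos x\big),\qquad x\in\R,\quad\theta\in\Theta:=[-\tfrac13,\tfrac13].
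\]
Its normalizing constant vanishes at some complex $\theta$, and there $\E_{p_\theta}[\cos x]$ has a pole. In contrast, the mean of a bounded function of an $\cN(\theta,s^2)$ observation is entire in $\theta$. The next lemma, proved in Appendix~\ref{app:gauss}, quantifies this mismatch.

\begin{lemma}\label{lem:priors}
There is a universal $C_2$ such that, for every $s>0$ and $0\le\delta\le\exp(-C_2(1+s^{-2}))$, some priors $\Pi^\pm$ on $\Theta$ satisfy
\[
\TV\Big(\int p_\theta\dd\Pi^+,\int p_\theta\dd\Pi^-\Big)\ge\delta,\qquad
\TV\big(\Pi^+*\cN(0,s^2),\,\Pi^-*\cN(0,s^2)\big)\le\frac\delta{20}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Take $\alpha=4/3$. For $\theta\in\Theta^d$, with $\theta_i=0$ whenever $\lambda_i=0$, let
\[
f_\theta(x)=\sum_i\big(x_i^2/2+\theta_i\cos x_i\big).
\]
This function is even and its Hessian lies between $\frac23I$ and $\frac43I$. So the target $\bigotimes_ip_{\theta_i}$ belongs to $\cP_{4/3}$ and has mean and mode zero.

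One observation $w\sim\cN(\theta,\Sigma)$ suffices to answer a query at any point $y$. Draw $g\sim\cN(0,I)$ and return the vector with coordinates
\[
y_i-w_i\sin y_i+\sqrt{\lambda_i}\,g_i\cos y_i .
\]
Its law is $\cN(\nabla f_\theta(y),\Sigma)$. Any $n$-query algorithm can thus be run from $n$ independent copies of $w$. Given their average, the law of these copies does not depend on $\theta$. Hence the output is a kernel applied to $\bigotimes_i\cN(\theta_i,\lambda_i/n)$.

Put $\bar\delta_i=\exp(-C_2(1+n/\lambda_i))$ if $\lambda_i>0$, and $\bar\delta_i=0$ otherwise. Let $\delta=\bar\delta/\max\{1,\|\bar\delta\|\}$. For each $i$ with $\lambda_i>0$, take the priors of Lemma~\ref{lem:priors} with $s^2=\lambda_i/n$ and separation $\delta_i$. Proposition~\ref{prop:crit} gives $\cM_n^\G(\Sigma)\ge\frac3{16}\min\{1,\|\bar\delta\|\}$, which implies the claim.
\end{proof}

\section{Discussion and Open Problems}\label{sec:disc}
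Our upper bounds contain a term of order $\sqrt d/\eps$ that does not depend on the noise, and they match the lower bounds only when this term is dominated. For Gaussian noise and very small $\eps$, the algorithm of \cite{CCDR26} is better than ours. With exact gradients, constant accuracy and a known mode, the complexity is subpolynomial in $d$ \cite{Ope26} but larger than any power of $\log d$ \cite{ZS26}. We do not determine the transition to that regime.

The lower bounds extend to any larger class of oracles or targets. In particular they allow noise that depends on the query, and they hold for every condition number at least two, with $\alpha/2$ read as the strong convexity parameter. Theorem~\ref{thm:upper} uses both the independence of the noise and the bounded condition number.

It remains open whether the logarithms in \eqref{eq:upA} can be removed. For Gaussian noise, the quantities $\max_k\lambda_k\log(k/\eps)$ and $\lambda_1\log(2r/\eps)$ have the same order when the nonzero eigenvalues are comparable. They can differ for other spectra, and we do not know the sharp rate there.

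\appendix
\section{Proof of Proposition~\ref{prop:crit}}\label{app:crit}
Assume $t:=\|\delta\|>0$ and let $u=\delta/t$. Draw independent uniform signs $s_j$, and then independent parameters $\theta_j\sim\Pi_j^{s_j}$. By scaling an optimal test, choose $\psi_j:\R\to[-1,1]$ with
\[
\tfrac12\big(\E_{P_j^+}[\psi_j]-\E_{P_j^-}[\psi_j]\big)=\delta_j .
\]
Given a point $x$, draw independent signs $\hat s_j$ with means $\psi_j(x_j)$, and define the score
\[
T=\sin\Big(\sum_ju_js_j\hat s_j\Big).
\]
Let $T_1$ be the mean of $T$ when $x$ is drawn from the target. Let $T_2$ be its mean when $x$ is produced by $K$ from the data. For fixed $(s,\theta)$, the conditional mean of $T$ given $x$ is the same $[-1,1]$-valued function of $x$ in both cases. So $T_1-T_2$ is at most twice the supremum in the proposition.

\emph{A true sample.} The signs $s_j\hat s_j$ are independent with means $\delta_j$. Therefore
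\[
T_1=\operatorname{Im}\prod_j(\cos u_j+\mathrm i\,\delta_j\sin u_j).
\]
The function $-u^{-2}\log\cos u$ increases on $(0,1]$ and $\sum_ju_j^2=1$. Hence the modulus of the product is at least $\prod_j\cos u_j\ge\cos1$. Its argument is $\phi=\sum_j\arctan(\delta_j\tan u_j)$. By concavity of $\arctan$ and convexity of $\tan$,
\[
t=\sum_j\delta_ju_j\le\phi\le\sum_j\delta_j\tan u_j\le t\tan1<\pi/2 .
\]
It follows that $T_1\ge\cos1\,\sin t\ge t\cos1\,\sin1\ge9t/20$.

\emph{A simulated sample.} Let $\rho_j=\TV(D_j^+,D_j^-)$. There are probability measures $D_j^0$ and $\widetilde D_j^\pm$ with $D_j^\pm=(1-\rho_j)D_j^0+\rho_j\widetilde D_j^\pm$. We can therefore generate the joint law of the signs and the data as follows. Draw independent flags $R_j\sim\mathrm{Bernoulli}(\rho_j)$, independently of $s$. Draw the $j$th datum from $D_j^0$ if $R_j=0$, and from $\widetilde D_j^{s_j}$ otherwise.

Conditionally on the flags, the data, $x$ and $\hat s$, the signs $s_j$ with $R_j=0$ are still independent and uniform. Thus $\sum_{j:R_j=0}u_js_j\hat s_j$ is symmetric, and its sine has mean zero. Since the sine is $1$-Lipschitz,
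\[
T_2\le\E\sum_ju_jR_j=\sum_ju_j\rho_j\le\frac{3t}{40}.
\]
We conclude that $T_1-T_2\ge3t/8$, which proves the proposition.\qed

\section{Additional Proof Details for Gaussian Noise}\label{app:gauss}
We obtain the priors from the duality between polynomial approximation and moment matching, as in the estimation lower bounds of \cite{LNS99,CL11}. The function to be approximated is
\[
m(\theta)=\E_{p_\theta}[\cos x]=-\frac{Z'(\theta)}{Z(\theta)},\qquad Z(\theta)=\E_{g\sim\cN(0,1)}\big[e^{-\theta\cos g}\big].
\]
Let $E_L$ be the uniform distance on $\Theta$ from $m$ to the real polynomials of degree at most $L$. The following lemma is a quantitative instance of Bernstein's principle that a complex singularity limits the rate of polynomial approximation.

\begin{lemma}\label{lem:approx}
There is a universal $C_1>0$ such that $E_L\ge e^{-C_1L}$ for every $L\ge1$.
\end{lemma}
\begin{proof}
The function $Z$ is entire and $|Z(\theta)|\le e^{|\theta|}$. If it had no zero, Hadamard's factorization theorem would make $\log Z$ affine. This is impossible because $(\log Z)''(0)=\operatorname{Var}(\cos g)>0$. Fix a zero $\theta_0$, of multiplicity $k\ge1$. It is not real. The functions
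\[
A(\theta)=\frac{Z(\theta)}{(\theta-\theta_0)^{k-1}},\qquad B(\theta)=\frac{Z'(\theta)}{(\theta-\theta_0)^{k-1}}
\]
are entire, with $A(\theta_0)=0$ and $B(\theta_0)\ne0$.

Let $q$ be a best approximation of degree at most $L$, and let $H=B+qA$. Then $H(\theta_0)=B(\theta_0)$. On $\Theta$ we have $H=(q-m)A$, so $|H|\le CE_L$ there. Also $|q|\le2$ on $\Theta$, since $|m|\le1$ and $E_L\le1$.

The map $\varphi(w)=(w+w^{-1})/6$ sends the unit circle onto $\Theta$, and $\theta_0=\varphi(w_0)$ for some $w_0$ with $R:=|w_0|>1$. The function $w^{-L}q(\varphi(w))$ is a polynomial in $1/w$. By the maximum principle, $|q(\varphi(w))|\le2|w|^L$ for $|w|\ge1$. Consequently $|H\circ\varphi|\le CR^{2L}$ on the circle of radius $R^2$. The three-circles theorem, with radii $1,R,R^2$, gives
\[
|B(\theta_0)|^2=|H(\varphi(w_0))|^2\le CE_LR^{2L}.
\]
The numbers $R$ and $B(\theta_0)\neq0$ do not depend on $L$, so the lemma follows.
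\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:priors}]
Let $\Lambda=400e^{2C_1}$ and $L=\lceil\Lambda/s^2\rceil$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\omega$ on $\Theta$ with $|\omega|(\Theta)=1$ that annihilates all polynomials of degree at most $L$ and satisfies $\int m\dd\omega=E_L$. As $\omega(\Theta)=0$, its positive and negative parts define probability measures $\Pi^\pm=2\omega^\pm$. Testing against the cosine shows that the target mixtures are at distance at least $E_L$.

The distance between the Gaussian mixtures is the $L^1$ norm of the density of $\omega*\cN(0,s^2)$. By the Cauchy--Schwarz inequality with respect to $\cN(0,s^2)$, its square is at most
\[
\iint e^{\theta\theta'/s^2}\dd\omega(\theta)\dd\omega(\theta')
=\sum_{j>L}\frac{(\int\theta^j\dd\omega)^2}{j!\,s^{2j}}
\le\sum_{j>L}\Big(\frac{e}{9js^2}\Big)^j
\le\sum_{j>L}\Lambda^{-j}\le\Lambda^{-L}\le\frac{E_L^2}{400}.
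\]
The last step uses Lemma~\ref{lem:approx}. This proves both inequalities for $\delta=E_L$. With $C_2=C_1\Lambda$ we have $E_L\ge\exp(-C_2(1+s^{-2}))$. For smaller $\delta$, replace $\Pi^-$ by $(\delta/E_L)\Pi^-+(1-\delta/E_L)\Pi^+$. This multiplies both distances by $\delta/E_L$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Take $\alpha=1$. For $0<h\le1/200$, put $a=1-2h$ and $b=(1+a)h/2=h(1-h)$. Note that $1-a^2\ge h$. Consider the chain
\begin{equation}\label{eq:chain}
x_{j+1}=x_j+hu_j,\qquad
u_{j+1}=au_j-b\big(\nabla f(x_{j+1})+\zeta_{j+1}\big)+\sqrt{1-a^2}\,g_{j+1}.
\end{equation}
The $g_j$ are standard Gaussian vectors, the errors $\zeta_j$ are identically distributed, and all are independent. Let $\mu_h$ be the law of $(x,\,g-\frac h2\nabla f(x))$ for independent $x\sim p$ and $g\sim\cN(0,I)$. We measure states in the Hilbert norm
\[
\|(x,u)\|_*^2=\|x\|^2+2\|x+u\|^2 .
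\]
Integration by parts gives $\E_p\|\nabla f\|^2\le d$, and the Brascamp--Lieb inequality gives $\E_p\|x\|^2\le1+2d$. Hence $\E_{\mu_h}\|(x,u)\|_*^2\le Cd$.

The chain is a standard splitting of kinetic Langevin dynamics; see \cite{Mon21} for contraction estimates. Several other ingredients have precedents. Steering one trajectory onto another, as in Lemma~\ref{lem:mix}, is used for Harnack inequalities \cite{GW12}. The comparison with a reversible diffusion in Lemma~\ref{lem:stat} is from \cite{CLACLR21}. The majority rule in Lemma~\ref{lem:filter} goes back to \cite{NY83}. Paulin and Whalley \cite{PW26} use Gaussian convolution inequalities to bound the Wasserstein bias of stochastic gradient kinetic samplers. Reducing the injected noise to offset gradient noise appears in \cite{CFG14}.

\subsection{Auxiliary Lemmas}
\begin{lemma}\label{lem:mix}
If two copies of \eqref{eq:chain} share their $g_j$ and $\zeta_j$, each step multiplies their distance in $\|\cdot\|_*$ by at most $1-h/4$. If two copies start at distance $\Delta$, their laws after $N\ge\lceil1/h\rceil$ steps are within $Ce^{-hN/4}\Delta$ in total variation.
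\end{lemma}
\begin{proof}
Let $(v,w)$ be the difference of the states, let $s=v+w$, and let $\Delta^2=\|v\|^2+2\|s\|^2$. Primes denote values after one step. The function $\|x\|^2/2-f(x)$ is convex and $\frac12$-smooth. So the difference of the gradients at the new positions is $v'-\varrho$, with $\|\varrho\|\le\|v'\|/2$. Substitution gives
\[
(v',s')=(1-h)(v,s)+(hs,\,b\varrho)+\big(0,\,h^2(v'-w)\big).
\]
We have $\|v'\|\le\min\{\Delta,\|v\|+h\|s\|\}$ and $\|w\|\le2\Delta$. In the norm $(\|v\|^2+2\|s\|^2)^{1/2}$, the three terms are therefore at most $(1-h)\Delta$, $(h/\sqrt2+h^2/2)\Delta$ and $3\sqrt2h^2\Delta$. For $h\le1/200$ their sum is at most $(1-h/4)\Delta$.

Let $T=\lceil1/h\rceil$. After applying this contraction for $N-T$ steps, it suffices to show that states at distance $\Delta$ have laws within $C\Delta$ after $T$ steps. From their difference $(v_0,w_0)$ define
\[
w_j=(1-j/T)\big(w_0+(j/T)z\big),\qquad v_{j+1}=v_j+hw_j,
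\]
with $z$ chosen so that $v_T=0$. Since $h\sum_{j<T}(1-j/T)(j/T)\ge1/7$, we have $\|z\|\le C\Delta$. Thus $w_T=0$, $\|v_j\|+\|w_j\|\le C\Delta$ and $\|w_{j+1}-w_j\|\le Ch\Delta$.

Let $(x_j,u_j)$ be the first chain. The process $(x_j-v_j,u_j-w_j)$ starts at the second initial state and ends at $(x_T,u_T)$. It obeys \eqref{eq:chain} with an extra term in the velocity update. That term is determined by the current state, and its norm is at most
\[
\|w_{j+1}-aw_j\|+b\|v_{j+1}\|\le Ch\Delta .
\]
Each update contains independent Gaussian noise of variance at least $h$ per coordinate. By the chain rule, the Kullback--Leibler divergence of this process from the second chain is at most $T\cdot Ch^2\Delta^2/h\le C\Delta^2$. Pinsker's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:stat}
If \eqref{eq:chain} starts from $\mu_h$, then its law after $N$ steps is within
\[
N\big(h^2\sqrt d+\TV(g_1-b\zeta_1,\,g_1)\big)
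\]
of $\mu_h$ in total variation.
\end{lemma}
\begin{proof}
Markov kernels contract total variation, so by the triangle inequality it suffices to treat $N=1$. Let $R$ be the law of $(x_0,x_1)$, and let $R^\top$ be the law of $(x_1,x_0)$. Here $x_0\sim p$ and $x_1=x_0-\frac{h^2}2\nabla f(x_0)+hg$. Let $X_t$ be the stationary diffusion $\mathrm dX_t=-\nabla f(X_t)\dd t+\sqrt2\dd B_t$, and let $\bar R$ be the law of $(X_0,X_{h^2/2})$. For $t\le1$ we have $\E\|X_t-X_0\|^2\le2t^2d+4td\le6td$. Girsanov's theorem gives
\[
\KL(\bar R\,\|\,R)\le\frac14\int_0^{h^2/2}\E\|\nabla f(X_t)-\nabla f(X_0)\|^2\dd t\le\frac{3h^4d}{16}.
\]
The diffusion is reversible, so $\bar R$ is symmetric. Hence $\TV(R,R^\top)\le2\TV(R,\bar R)\le h^2\sqrt d$.

Since $u_0=(x_1-x_0)/h$, the new state is obtained from $(x_0,x_1)$ by a fixed kernel. If this pair had law $R^\top$, then $x_1\sim p$ and $u_0=\frac h2\nabla f(x_1)-g$, with $g$ standard Gaussian and independent of $x_1$. The update would give
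\[
u_1=-\tfrac h2\nabla f(x_1)+\big(\sqrt{1-a^2}\,g_1-ag\big)-b\zeta_1 .
\]
The term in parentheses is standard Gaussian. The resulting law of $(x_1,u_1)$ is thus at distance $\TV(g_1-b\zeta_1,g_1)$ from $\mu_h$.
\end{proof}

The next lemma removes large noise values while introducing little bias. Its selection rule uses only differences, so it can be applied to repeated oracle replies at one point without knowing the gradient there.

\begin{lemma}\label{lem:filter}
Let $\xi_1,\dots,\xi_m$ be i.i.d.\ centered vectors with covariance $\Gamma$. Suppose that $\Gamma\preceq\nu^2I$, $\Tr\Gamma\le\tau^2$ and $h\tau\le1/12$. Call an index $i$ central if $\|\xi_i-\xi_l\|\le2/(3h)$ for more than $m/2$ indices $l$. Let $i^*$ be the first central index, or $1$ if there is none. Then, for an independent standard Gaussian $g$,
\[
\TV(g-b\xi_{i^*},\,g)\le6h^2\nu\tau+2^{-m}.
\]
\end{lemma}
\begin{proof}
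Call $\xi_i$ large if $\|\xi_i\|>1/(3h)$, and small otherwise. The probability $q$ of being large is at most $9h^2\tau^2\le1/16$. Let $\mathcal E$ be the event that at least $m/2$ vectors are large. Then $\Prob(\mathcal E)\le2^mq^{m/2}\le2^{-m}$. Markov's inequality also gives $\Prob(\mathcal E)\le2q$.

Outside $\mathcal E$, every small vector has a central index, and every vector with a central index is within $2/(3h)$ of a small one. Set $Y=\xi_{i^*}\mathbf 1_{\mathcal E^c}$. Then $\|Y\|\le1/h$, and the event $\mathcal E^c\cap\{i^*=j\}$ forces $\xi_1,\dots,\xi_{j-1}$ to be large. By independence, $\E[YY^\top\mathbf 1_{\{i^*=j\}}]\preceq q^{j-1}\Gamma$. Summing over $j$,
\[
\E[YY^\top]\preceq2\Gamma,\qquad\E[YY^\top\mathbf 1_{\{i^*\ge2\}}]\preceq2q\Gamma .
\]
The event $\mathcal A=\mathcal E\cup\{i^*\ge2\}$ has probability at most $3q$, and $Y=\xi_1-\xi_1\mathbf 1_{\mathcal A}+Y\mathbf 1_{\{i^*\ge2\}}$. The Cauchy--Schwarz inequality in each unit direction yields
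\[
\|\E Y\|\le\nu\sqrt{3q}+\nu\sqrt{2q}\le10h\nu\tau .
\]
Let $U=-bY$, so that $\|U\|\le1$, and let $U'$ be an independent copy. We use $e^t\le1+t+t^2$ for $|t|\le1$, and $\|\Gamma\|_F\le\nu\tau$. The $\chi^2$ divergence of $g+U$ from $g$ is
\[
\E e^{\langle U,U'\rangle}-1\le\|\E U\|^2+\|\E[UU^\top]\|_F^2\le104\,h^4\nu^2\tau^2 .
\]
Finally, $\TV\le\frac12\sqrt{\chi^2}$ and $\Prob(Y\ne\xi_{i^*})\le2^{-m}$.
\end{proof}

\subsection{Upper Bound for General Noise}
Let $J=1+\lceil\log_2d\rceil$. For $k<J$, let block $k$ consist of the coordinates with $2^{-k}\lambda_1<\lambda_i\le2^{1-k}\lambda_1$. Block $J$ consists of the rest, which satisfy $\lambda_i\le\lambda_1/d$. Empty blocks are ignored. Let $\nu_k^2$ and $\tau_k^2$ be the maximum and the sum of the $\lambda_i$ in block $k$. Then
\[
\sum_k\nu_k^2\tau_k^2\le2\sum_i\lambda_i^2+\lambda_1^2\le3\|\Sigma\|_F^2,\qquad
\tau_k^2\le\sqrt d\,\|\Sigma\|_F\le S^2 .
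\]
To estimate a gradient, make $m$ fresh queries for each block. Restrict these replies to that block and select one by the rule of Lemma~\ref{lem:filter}. Concatenating the selections gives $\nabla f(x)+\zeta$, where $\zeta$ has independent blocks and is independent of $x$ and the past. If $hS\le1/12$ and the noise covariance is $\preceq\Sigma$, then summing over blocks gives
\[
\TV(g-b\zeta,g)\le6\sqrt{3J}\,h^2\|\Sigma\|_F+J2^{-m}.
\]

Run \eqref{eq:chain} with these estimates from $(0,0)$ and output $x_N$. Compare it with a copy started from $\mu_h$, whose first marginal is $p$. Lemmas~\ref{lem:mix} and~\ref{lem:stat} give
\[
\TV(x_N,p)\le C\sqrt d\,e^{-hN/4}+11\sqrt J\,Nh^2S+NJ2^{-m}.
\]
Let $\ell=\log(2S/\eps)$, so that $J\le C\ell$. Taking $N=\lceil C\ell/h\rceil$ with $C$ large makes the first term at most $\eps/3$. Then $h=c\eps/(S\ell^{3/2})$ with $c$ small meets the conditions on $h$ and makes the second term at most $\eps/3$. Finally take $m=\lceil\log_2(3NJ/\eps)\rceil\le C\ell$. The number of queries is $NJm\le CS\ell^{9/2}/\eps$, which proves \eqref{eq:upA}.\qed

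\subsection{Upper Bound for Gaussian Noise}
Let $\ell=\log(2d/\eps)$. The algorithm starts at $(0,0)$ and has two phases. We compare it with a reference chain that starts from $\mu_h$ and follows \eqref{eq:chain} with $\zeta_j=0$.

The first phase has $N_1=\lceil2\log(2d)/h\rceil$ steps. Step $j$ uses \eqref{eq:chain} with the average of
\[
m_j=\big\lceil h\lambda_1e^{-h(N_1-j)/4}\big\rceil
\]
replies as the gradient estimate. This costs at most $N_1+C\lambda_1$ queries in total. Let the two chains share the $g_j$, and let $\Delta_j$ be their distance in $\|\cdot\|_*$. The averaged noise is centered and independent of the past, so the contraction in Lemma~\ref{lem:mix} gives
\[
\E\Delta_j^2\le e^{-h/2}\,\E\Delta_{j-1}^2+\frac{2h^2\Tr\Sigma}{m_j}.
\]
Iterating, and recalling that $r=\Tr(\Sigma)/\lambda_1\in[1,d]$,
\[
\E\Delta_{N_1}^2\le Cde^{-hN_1/2}+2hr\sum_{i\ge0}e^{-hi/4}\le Cr .
\]

The second phase has $N_2=\lceil C\log(2r/\eps)/h\rceil$ steps. Each averages $m=\lceil h\lambda_1\rceil$ replies. In place of $\sqrt{1-a^2}\,g_j$, it injects a centered Gaussian with covariance $(1-a^2)I-b^2\Sigma/m$. This matrix is positive semidefinite because $b^2\lambda_1/m\le h$. The total noise in the velocity update is then exactly $\cN(0,(1-a^2)I)$, so the algorithm and the reference chain have the same transition kernel.

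By Lemma~\ref{lem:mix}, their final laws are within $C\sqrt r\,e^{-hN_2/4}$, which is at most $\eps/2$ if the constant in $N_2$ is large. By Lemma~\ref{lem:stat}, the reference chain ends within $(N_1+N_2)h^2\sqrt d\le Ch\ell\sqrt d$ of $\mu_h$. This is at most $\eps/2$ for $h=c\eps/(\ell\sqrt d)$. The final position is therefore within $\eps$ of $p$. The number of queries is at most
\[
N_1+N_2+C\lambda_1+N_2h\lambda_1\le C\lambda_1\log\frac{2r}\eps+\frac{C\sqrt d\,\ell^2}\eps,
\]
which proves \eqref{eq:upB}.\qed

\end{document}
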